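# Min–Max Partitioning with Arbitrary Patterns and a Sauer–Shelah Lemma for Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the family of sets on which a submodular function $f:2^V\to\mathbb R$ is at most a given threshold. Our main structural result is that this family has at most $(n+1)^{4m-2}$ members, where $n=|V|$, unless it contains an $m$-dimensional Boolean sublattice. If $f$ is symmetric, it has at most $(n+1)^{8k-10}$ members unless $V$ can be split into $k$ non-empty parts so that every cut formed by a union of parts is within the threshold.

We use these results to classify minmax partitioning problems. A *pattern* is a non-empty family $\mathcal H$ of non-empty proper subsets of $[k]$. The goal is to partition $V$ into non-empty parts $V_1,\dots,V_k$ minimizing $\max_{A\in\mathcal H}f(\bigcup_{i\in A}V_i)$. For symmetric $f$, every pattern can be solved in $n^{O(k^2)}$ time in the evaluation oracle model; Chandrasekaran and Chekuri proved this for the pattern of singletons. For general submodular $f$, the same bound holds if some index lies in all sets of $\mathcal H$ and some index lies in none. Every other pattern is NP-hard and needs exponentially many evaluations. Under the Exponential Time Hypothesis (ETH), no algorithm handles all patterns in time $g(k)n^{o(k^2)}$, even for symmetric functions.

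**Keywords** Submodular functions · Partitioning · Boolean sublattices · Cut counting

**Mathematics Subject Classification** 05D05 · 05C40 · 68Q25 · 90C27

## 1 Introduction

In a minmax partitioning problem, one divides a ground set into parts and pays for the worst of several sets that the partition defines. In this work, we determine which of these problems can be solved efficiently when the cost is submodular and the number of parts is fixed.

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. It is *symmetric* if $f(X)=f(V-X)$ for all $X$. Cut functions of graphs and hypergraphs with non-negative weights have both properties. We access $f$ through an evaluation oracle and count each call and each arithmetic operation as one step.

Let $2\le k\le n$. A *$k$-partition* is an ordered tuple $(V_1,\dots,V_k)$ of disjoint non-empty sets with union $V$. For $A\subseteq[k]$, we write $V_A:=\bigcup_{i\in A}V_i$. A *pattern* on $[k]$ is a non-empty family $\mathcal H$ of non-empty proper subsets of $[k]$. The problem MINMAX-SUBMOD-$\mathcal H$-PART asks for a $k$-partition minimizing
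$$\operatorname{cost}(V_1,\dots,V_k):=\max_{A\in\mathcal H}f(V_A).$$
We call its restriction to symmetric functions MINMAX-SYMSUBMOD-$\mathcal H$-PART.

The pattern of singletons goes back to Lawler [14], who raised it for hypergraphs in 1973. Chandrasekaran and Chekuri [4] solved it for all symmetric submodular functions in $n^{O(k^2)}$ time. We show that the choice of pattern is immaterial.

**Theorem 1.1** *For every pattern $\mathcal H$ on $[k]$,* MINMAX-SYMSUBMOD-$\mathcal H$-PART *can be solved deterministically in $n^{O(k^2)}$ time with $n^{O(k)}$ evaluations.*

Without symmetry, the pattern of singletons is NP-hard for $k=2$ [4]. Nevertheless, many patterns remain tractable, and we characterize them. Call $\mathcal H$ *anchored* if some index belongs to every set of $\mathcal H$ and some index belongs to no set of $\mathcal H$.

**Theorem 1.2** *Let $\mathcal H$ be a pattern on $[k]$.*

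(i) *If $\mathcal H$ is anchored, then* MINMAX-SUBMOD-$\mathcal H$-PART *can be solved deterministically in $n^{O(k^2)}$ time with $n^{O(k)}$ evaluations.*

(ii) *Otherwise, the problem is weakly NP-hard even for modular functions. Moreover, there are constants $c>1$ and $\delta>0$, depending only on $\mathcal H$, with the following property for all large $n$. Every randomized algorithm that finds a $c$-approximate solution with probability at least $2/3$ for all non-negative submodular functions makes at least $2^{\delta n}$ evaluations in the worst case.*

The quadratic exponent in these algorithms is optimal.

**Theorem 1.3** *Assume ETH. No algorithm solves* MINMAX-SYMSUBMOD-$\mathcal H$-PART *for all patterns in time $g(k)n^{o(k^2)}$, for any computable function $g$. This holds even for anchored patterns and integer-valued functions that can be evaluated in polynomial time.*

The patterns in Theorem 1.3 are specially constructed. The theorem says nothing about the best exponent for the pattern of singletons.

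### 1.1 Motivation and Related Problems

Patterns express several natural objectives.

- A laminar pattern describes hierarchical packaging, in which one pin limit applies to the parts and to specified groups of parts. Trying all binary trees finds a branch decomposition of least width whose $k$ leaves are the parts of a partition.
- The pattern of all non-empty proper subsets asks for a contraction to $k$ elements whose maximum cut is as small as possible.
- Replacing index $i$ by $s_i$ copies imposes $|V_i|\ge s_i$. This gives the minmax version of the size-constrained problem of Guiñez and Queyranne [9], for constant $s_i$.
- Anchored patterns include chains of sets, and sunflowers together with any prescribed unions of their petals. Theorem 1.2 solves these for arbitrary submodular functions, such as directed cut functions.

*Counting cheap sets.* A graph with positive connectivity has $n^{O(\alpha)}$ cuts within a factor $\alpha$ of the minimum [12]; see [6] for sharp exponents. No such bound holds for hypergraphs, since all cuts of a single spanning hyperedge have the same value. As noted in [4], the lack of such enumeration results prevents the graph approach to minmax partitioning from extending.

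Two substitutes are known. Beideman, Chandrasekaran and Wang [1] showed that a hypergraph cut cheaper than the minimum $k$-cut is determined by $O(k)$ terminals. They later used related ideas to enumerate optimum minmax cut-sets [2]. For integer-valued symmetric submodular functions with $f(\emptyset)=0$, Oum and Sokołowski [18] showed that the sets of value $\lambda$ form a union of $O(n^{4\lambda})$ Boolean sublattices. Our bound applies to all real-valued submodular functions, and its exponent does not depend on the threshold.

*Terminal sets.* Recovering a set as a minimizer subject to a few terminals is an established technique. It underlies algorithms for $k$-cut [3, 8] and for constrained submodular minimization [7, 16, 17], and we use it as well.

*Minsum objective.* Minimizing $\sum_i f(V_i)$ is a different problem, which we do not address. See [15] for a recent algorithm for five parts.

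### 1.2 Technical Overview and Main Structural Result

The algorithm of [4] recovers one maximal part at a time. It relies on an exchange that enlarges one part without raising the value of any part. That exchange gives no control over unions of parts. We instead study the whole sublevel set
$$\mathcal F_\lambda:=\{X\subseteq V:f(X)\le\lambda\}.$$
An *$m$-cube* is a family $\{B\cup P_I:I\subseteq[m]\}$, where $B,P_1,\dots,P_m$ are pairwise disjoint, the *blocks* $P_i$ are non-empty, and $P_I:=\bigcup_{i\in I}P_i$. Thus, an $m$-cube is an $m$-dimensional Boolean sublattice of $2^V$. Our main structural result is the following.

**Theorem 1.4** *Let $f:2^V\to\mathbb R$ be submodular, $\lambda\in\mathbb R$ and $m\ge1$. If $\mathcal F_\lambda$ contains no $m$-cube, then*
$$|\mathcal F_\lambda|\le\Big(\sum_{i=0}^{2m-1}\binom ni\Big)^2\le(n+1)^{4m-2}.$$

In particular, a sublevel set with $2^{\Omega(n)}$ members contains a cube of dimension $\Omega(n)$. The exponent must be linear in $m$, as $f(X)=|X|$ with $\lambda=m-1$ shows.

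The Sauer–Shelah lemma [20, 22] says that any family with more than $\sum_{i<m}\binom ni$ members shatters an $m$-set. A cube is a much stronger conclusion, and arbitrary families can be exponentially large without containing one [10]. For example, the middle layer has no $1$-cube.

Theorem 1.4 also does not follow from the familiar fact that $X,Y\in\mathcal F_\lambda$ implies $X\cap Y\in\mathcal F_\lambda$ or $X\cup Y\in\mathcal F_\lambda$. The linear subspaces of $V=\mathbb F_2^d$ have this property, number $n^{\Omega(\log n)}$, and contain no $2$-cube.

For symmetric functions we obtain more. Borrowing a term from matroid connectivity [19], call a $k$-partition a *$k$-anemone at level $\lambda$* if $f(V_A)\le\lambda$ for every non-empty $A\subsetneq[k]$.

**Theorem 1.5** *Let $f:2^V\to\mathbb R$ be symmetric and submodular, $\lambda\in\mathbb R$ and $k\ge2$. If there is no $k$-anemone at level $\lambda$, then $|\mathcal F_\lambda|\le(n+1)^{8k-10}$.*

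So the behaviour of a spanning hyperedge, where all cuts are cheap, is the only obstruction to polynomial cut counting. If there are superpolynomially many cheap cuts, this behaviour appears in a large contraction.

For example, contract a $k$-partition in a graph of connectivity $\kappa>0$. The remaining edges have total weight at least $k\kappa/2$, so some cut has weight at least $k\kappa/4$. Hence there is no $k$-anemone at level $\alpha\kappa$ for $k>4\alpha$, and we recover the $n^{O(\alpha)}$ bound for graphs.

These theorems lead to a short algorithm. An anemone solves every pattern at its level, and a cube solves every anchored pattern. We list sets in order of value until one of these structures is forced to appear. Either that structure is optimal, or all sets of an optimum solution have been listed.

The main step is an uncrossing theorem. A set that needs many terminals can be shrunk in many ways without raising its value, but the removed pieces may overlap. The decomposition into private pieces and a multiply covered region comes from the uncrossing for hypergraph $k$-cut in [3]. For a general submodular function, removing the multiply covered region may be expensive. We split the pieces into two groups and use the gain from one group to pay for the overlaps of the other.

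**Organization.** Section 2 proves the structural theorems, and Section 3 gives the algorithm. Section 4 treats the intractable patterns, and Section 5 concludes. Theorem 1.3 is proved in the appendix.

## 2 Main Structural Theorem

We prove Theorem 1.4 in two steps.

1. A set is determined by a lower and an upper terminal set (Lemma 2.1).
2. A large minimal terminal set yields a cheap cube (Theorem 2.1).

Throughout, $f$ is submodular. We use that $f$ can be minimized over any interval $[S,U]:=\{Y:S\subseteq Y\subseteq U\}$ in strongly polynomial time [21].

### 2.1 Terminal Sets

Fix $X\subseteq V$. A set $S\subseteq X$ is a *lower terminal set* for $X$ if $f(Y)>f(X)$ whenever $S\subseteq Y\subsetneq X$. A set $T\subseteq V-X$ is an *upper terminal set* for $X$ if $f(Y)>f(X)$ whenever $X\subsetneq Y\subseteq V-T$. The sets $S=X$ and $T=V-X$ always qualify.

**Lemma 2.1** *If $S$ and $T$ are lower and upper terminal sets for $X$, then $X$ is the unique minimizer of $f$ over $[S,V-T]$.*

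***Proof*** Let $Y\ne X$ lie in this interval. Both $f(X\cap Y)$ and $f(X\cup Y)$ are at least $f(X)$, and at least one is larger. Hence $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)>2f(X)$. □

### 2.2 Uncrossing Theorem

We need the following standard inequality.

**Lemma 2.2** *Let $g$ be submodular, and let $T_j$ be the set of elements lying in at least $j$ of the sets $D_1,\dots,D_m$. Then $\sum_{j=1}^m g(T_j)\le\sum_{i=1}^m g(D_i)$.*

***Proof*** Repeatedly replace two incomparable sets by their union and intersection. This preserves the number of sets containing each element and does not increase $\sum_i g(D_i)$. It increases $\sum_i|D_i|^2$, so the process ends with a chain. That chain must be $T_1\supseteq\dots\supseteq T_m$. □

**Theorem 2.1** *Let $Z$ be an inclusion-wise minimal lower terminal set for $X$. If $|Z|\ge2m$, then there is an $m$-cube on which $f$ is at most $f(X)$.*

***Proof*** For $D\subseteq X$, let $g(D):=f(X-D)-f(X)$. Then $g$ is submodular and $g(\emptyset)=0$. Since $Z$ is a lower terminal set,
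$$g(D)\ge0\quad\text{whenever }D\cap Z=\emptyset.\tag{1}$$
Together with submodularity, this gives
$$g(D\cup D')\le g(D)+g(D')\quad\text{whenever }D\cap D'\cap Z=\emptyset.\tag{2}$$

Let $z\in Z$. By minimality of $Z$, there is a set $Y$ with $Z-z\subseteq Y\subsetneq X$ and $f(Y)\le f(X)$. Since $Z$ is a lower terminal set, $z\notin Y$. Thus $D_z:=X-Y$ satisfies
$$D_z\cap Z=\{z\}\quad\text{and}\quad g(D_z)\le0.$$
For $I\subseteq Z$, write $D_I:=\bigcup_{z\in I}D_z$. Choose disjoint sets $I,J\subseteq Z$ of size $m$, named so that $g(D_J)\le g(D_I)$. Let $R$ consist of the elements lying in at least two of the sets $D_z$ with $z\in I$. Note that $R\cap Z=\emptyset$.

**Claim 2.1** *We have $g(R)+g(D_J)\le0$.*

***Proof*** Apply Lemma 2.2 to the sets $D_z$ with $z\in I$. Here $T_1=D_I$ and $T_2=R$, where $T_2=\emptyset$ if $m=1$. The sets $T_j$ with $j\ge3$ avoid $Z$, so they have non-negative value by (1). Therefore
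$$g(R)+g(D_J)\le g(R)+g(D_I)\le\sum_{z\in I}g(D_z)\le0.\qquad\square$$

Let $I'\subseteq I$. No element of $Z$ lies in two of the sets $R$, $D_J$ and $D_z$ ($z\in I'$). By (2) and Claim 2.1,
$$g(R\cup D_J\cup D_{I'})\le g(R)+g(D_J)+\sum_{z\in I'}g(D_z)\le0.\tag{3}$$
For $z\in I$, put $P_z:=D_z-(R\cup D_J)$. These sets are pairwise disjoint by the definition of $R$, and $z\in P_z$. With $B:=X-(R\cup D_J\cup D_I)$, we have
$$X-(R\cup D_J\cup D_{I'})=B\cup\bigcup_{z\in I-I'}P_z.$$
As $I'$ varies, these sets form an $m$-cube. By (3), each has value at most $f(X)$. □

**Corollary 2.1** *Given $X\subseteq V$ and $m\ge1$, one can find in polynomial time either*

(i) *sets $S,T$ of size at most $2m-1$ such that $X$ is the unique minimizer of $f$ over $[S,V-T]$, or*

(ii) *the sets $B,P_1,\dots,P_m$ of an $m$-cube on which $f$ is at most $f(X)$.*

***Proof*** We can test whether $S$ is a lower terminal set by minimizing over $[S,X-v]$ for each $v\in X-S$. Deleting elements greedily from $X$ therefore gives a minimal one, say $S$. If $|S|\ge2m$, we carry out the proof of Theorem 2.1, finding $X-D_z$ by minimizing over $[S-z,X-z]$.

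Upper terminal sets for $X$ are the lower terminal sets for $V-X$ with respect to the submodular function $Y\mapsto f(V-Y)$. The complements of the members of a cube form a cube. So the same procedure finds either a cube as in (ii) or an upper terminal set $T$ with $|T|\le2m-1$. If both terminal sets are small, Lemma 2.1 gives (i). □

### 2.3 Proofs of Theorems 1.4 and 1.5

***Proof of Theorem 1.4*** If $\mathcal F_\lambda$ contains no $m$-cube, then every $X\in\mathcal F_\lambda$ has outcome (i) in Corollary 2.1. The pair $(S,T)$ determines $X$. Each of $S$ and $T$ has at most $\sum_{i<2m}\binom ni\le(n+1)^{2m-1}$ possible values. □

Theorem 1.5 follows from Theorem 1.4 with $m=2k-2$ and the next lemma.

**Lemma 2.3** *If $f$ is symmetric and $\mathcal F_\lambda$ contains a $(2k-2)$-cube, then there is a $k$-anemone at level $\lambda$. It can be found from the cube with $O(2^k)$ evaluations.*

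***Proof*** Submodularity applied to $X$ and $V-Y$, together with symmetry, gives $f(X-Y)+f(Y-X)\le f(X)+f(Y)$. Split the indices of the blocks into two sets $I$ and $J$ of size $k-1$. For non-empty $I'\subseteq I$ and $J'\subseteq J$, we obtain
$$f(P_{I'})+f(P_{J'})\le f(B\cup P_{I'})+f(B\cup P_{J'})\le2\lambda.$$
If some $f(P_{I'})$ exceeds $\lambda$, then every $f(P_{J'})$ is less than $\lambda$. Hence, in one of the two groups, every non-empty union of blocks has value at most $\lambda$.

Take the blocks of this group as $k-1$ parts. The rest of $V$ is non-empty and forms the last part. A proper union of parts that contains the last part is the complement of a non-empty union of the other parts. By symmetry, its value is also at most $\lambda$. □

## 3 Algorithm

In this section, we prove Theorem 1.1 and Theorem 1.2(i). We assume that $f$ is symmetric or $\mathcal H$ is anchored, and we set $m:=2k-2\ge k$.

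**Lemma 3.1** *Given an $m$-cube in $\mathcal F_\lambda$, one can find a $k$-partition of cost at most $\lambda$.*

***Proof*** If $f$ is symmetric, use Lemma 2.3. Otherwise, let the index $a$ lie in all sets of $\mathcal H$ and the index $b$ in none. Put $V_a:=B\cup P_a$ and $V_i:=P_i$ for $i\in[k]-\{a,b\}$. Let $V_b$ be the rest of $V$, which contains $P_b$. Then $V_A=B\cup P_A$ is a member of the cube for every $A\in\mathcal H$. □

We need two more subroutines. The first lists the $M$ cheapest sets, with ties broken arbitrarily, by Lawler's method [13]. Keep the unlisted sets partitioned into intervals, each stored with a minimizer. Output the cheapest stored minimizer $X$. Then split the rest of its interval into at most $n$ intervals, according to the first element on which a set differs from $X$. This takes $O(nM)$ minimizations.

The second subroutine reconstructs a partition from a few of its sets. Call two indices *equivalent* if no set of $\mathcal H$ separates them. By repeatedly adding a set that splits a current class, we find $\mathcal H_0\subseteq\mathcal H$ with $|\mathcal H_0|\le k-1$ that defines the same equivalence. Given sets $(X_A)_{A\in\mathcal H_0}$ and an equivalence class $E$, let
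$$W_E:=\{v\in V:\text{for all }A\in\mathcal H_0,\ v\in X_A\iff E\subseteq A\}.$$
The sets $W_E$ are pairwise disjoint. Call the tuple *valid* if they cover $V$ and $|W_E|\ge|E|$ for every $E$. A valid tuple *induces* a $k$-partition: split each $W_E$ arbitrarily into non-empty parts indexed by $E$.

**Observation 3.1** *For every $k$-partition, the tuple $(V_A)_{A\in\mathcal H_0}$ is valid. The partition it induces has the same sets $V_A$ for all $A\in\mathcal H$.*

***Proof*** For this tuple, $W_E=V_E$. Every $A\in\mathcal H$ is a union of equivalence classes. □

The algorithm is given in Fig. 1.

```
Algorithm Pattern-Partition(f, H)
  m ← 2k − 2;  M ← min{2^n, (n+1)^(4m−2) + 1};  P ← ∅
  L ← a list of the M cheapest sets, with their values
  If M < 2^n
      Apply Corollary 2.1 to the members of L until it returns a cube
      Add the partition given by Lemma 3.1 to P
  For every valid tuple (X_A : A ∈ H_0) of members of L
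      Compute the induced partition (V_1, ..., V_k)
      If V_A ∈ L for every A ∈ H, add this partition to P
  Return a cheapest partition in P
```

**Fig. 1** Algorithm for a symmetric function or an anchored pattern

**Theorem 3.1** *If $f$ is symmetric or $\mathcal H$ is anchored, then the algorithm in Fig. 1 returns an optimum partition in $n^{O(k^2)}$ time with $n^{O(k)}$ evaluations.*

***Proof*** Let $\lambda$ be the largest value in the list $L$, and let $OPT$ be the optimum cost.

Suppose that $M<2^n$. At most $(n+1)^{4m-2}<M$ sets can have outcome (i) in Corollary 2.1. Hence the algorithm finds a cube in $\mathcal F_\lambda$, and with it a partition of cost at most $\lambda$. If $OPT\ge\lambda$, this partition is optimum.

In the remaining cases, $M=2^n$ or $OPT<\lambda$. Then $L$ contains all sets $V_A$, $A\in\mathcal H$, of an optimum partition. By Observation 3.1, the loop finds a partition of the same cost.

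We have $M=n^{O(k)}$ and $|\mathcal H|\le2^k\le n^k$. The steps before the loop take $n^{O(k)}$ time. The loop examines at most $M^{k-1}$ tuples and reads all function values from $L$. □

## 4 Intractable Patterns

We now prove Theorem 1.2(ii). Complementing all sets of $\mathcal H$ and replacing $f(X)$ by $f(V-X)$ preserves costs, submodularity, modularity and non-negativity. So we may assume that every index belongs to some set of $\mathcal H$.

Let $\theta$ be the minimum of $\max_{A\in\mathcal H}\mu(A)$ over all probability vectors $\mu$ on $[k]$. The sets of $\mathcal H$ cover $[k]$, so $\theta>0$. The uniform vector shows that $\theta<1$.

Fix a rational optimum $\mu$ with common denominator $q$. We may assume that its support is $[r]$. Here $r\ge2$, since a point mass has value $1$.

**Lemma 4.1** *The problem is weakly NP-hard for $f(X)=\sum_{v\in X}w_v$ with non-negative integer weights.*

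***Proof*** By the minimax theorem, there is a probability vector $y$ on $\mathcal H$ with $\sum_Ay_A\mu'(A)\ge\theta$ for every probability vector $\mu'$. Fix $A^*$ with $y_{A^*}>0$. Then $\mu'(A^*)=\theta$ for every optimum $\mu'$.

We reduce from PARTITION. Given positive integers with sum $2b$, put $Q:=2b+1$ and $M:=qQ^{r-1}$. Create the following elements:

- for each $j\in[r-1]$, a copy of the instance scaled by $Q^{j-1}$, and an element $u_j$ of weight $\mu_jM-bQ^{j-1}$;
- an element $u_r$ of weight $\mu_rM-b\sum_{j<r}Q^{j-1}$;
- $k$ elements of weight zero.

All weights are non-negative, and their sum is $M$.

If the instance can be halved, put one half of copy $j$ with $u_j$ and the other half with $u_r$. Use the elements of weight zero to make all parts non-empty. Part $i$ then has weight $\mu_iM$, so the cost is $\theta M$.

Conversely, suppose that a partition has cost at most $\theta M$. Its part weights, divided by $M$, form an optimum vector. Hence $f(V_{A^*})=\theta M$. Let $K:=\{j\in[r]:u_j\in V_{A^*}\}$, and let $b_j$ be the unscaled weight of the elements of copy $j$ in $V_{A^*}$. Then
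$$M(\theta-\mu(K))=\sum_{j<r}c_jQ^{j-1},\qquad c_j:=b_j-b\,|K\cap\{j,r\}|.$$
We have $|c_j|\le Q-1$, so the right side has absolute value less than $Q^{r-1}$. The left side is a multiple of $Q^{r-1}$. Thus both sides vanish, and consequently every $c_j$ is zero.

Since $\mu(K)=\theta\in(0,1)$, the set $K$ is a non-empty proper subset of $[r]$. So $|K\cap\{j,r\}|=1$ for some $j<r$. For this $j$, we have $b_j=b$. □

For the oracle bound, we use a hidden partition as in [23], with a smooth perturbation as in [24].

**Lemma 4.2** *The evaluation lower bound in Theorem 1.2(ii) holds for non-negative monotone submodular functions.*

***Proof*** Let $N$ be the largest multiple of $q$ with $N\le n-k$, and fix $W\subseteq V$ of size $N$. Choose a uniformly random partition $R=(R_1,\dots,R_r)$ of $W$ with $|R_i|=\mu_iN$. For $X\subseteq V$, put
$$x_i:=\frac{|X\cap R_i|}{|R_i|},\qquad\bar x:=\sum_i\mu_ix_i=\frac{|X\cap W|}{N}.$$
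Let $\varphi(t):=3t-t^2$ and $\eta:=\theta(1-\theta)/2$. Define
$$\psi(x):=\Big(\max\Big\{0,\ \sum_i\mu_i(x_i-\bar x)^2-\eta\Big\}\Big)^2,$$
$$f_0(X):=\varphi(\bar x),\qquad f_R(X):=\varphi(\bar x)-\varepsilon\psi(x).$$

The gradient of $\psi$ is bounded and Lipschitz on $[0,1]^r$. The $i$th partial derivative of $\varphi(\bar x)$ is at least $\mu_i$, and it decreases at rate $2\mu_i\mu_j$ in $x_j$. So, for a small $\varepsilon>0$ independent of $n$, every partial derivative of $\varphi(\bar x)-\varepsilon\psi(x)$ is non-negative and non-increasing in every coordinate. Hence $f_R$ is monotone and submodular, and $f_R(\emptyset)=0$.

Extend $R$ to a $k$-partition using the elements outside $W$. If $\mu(A)=\theta$, then $f_R(V_A)=\varphi(\theta)-\varepsilon\eta^2$. For every other $A\in\mathcal H$, we have $f_R(V_A)\le\varphi(\mu(A))<\varphi(\theta)$. The optimum for $f_R$ is therefore less than $\varphi(\theta)/c$ for a constant $c>1$. In contrast, every $k$-partition has cost at least $\varphi(\theta)$ for $f_0$, by the definition of $\theta$.

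Fix $X$. By Hoeffding's inequality for sampling without replacement [11], with probability $1-e^{-\Omega(n)}$ we have $|x_i-\bar x|\le\sqrt\eta$ for all $i$. In that event, $f_R(X)=f_0(X)$.

Now fix the random bits of an algorithm making at most $2^{\delta n}$ evaluations, and run it on $f_0$. Consider its queries and the sets $V_A$ of its output. For small $\delta$, with probability $1-o(1)$, the functions $f_R$ and $f_0$ agree on all these sets. The algorithm then returns the same partition on $f_R$, and its cost is at least $\varphi(\theta)$. Averaging over the random bits shows that the algorithm fails with probability $1-o(1)$ on some $f_R$. □

These lemmas also classify patterns for monotone submodular functions. Covering patterns are hard. If some index lies in no set of $\mathcal H$, all other parts may be taken to be singletons, so exhaustive search takes polynomial time.

## 5 Conclusion

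We showed that a sublevel set of a submodular function is small unless it contains a Boolean sublattice. Together with the hardness results, this determines the tractable minmax patterns for symmetric, monotone and general submodular functions. We have not determined the best exponent in Theorem 1.4, which lies between $m-1$ and $4m-2$. It would be interesting to know whether it is $m+O(1)$. Another question is which patterns require a quadratic exponent in the running time.

## Appendix A: Proof of Theorem 1.3

Under ETH, no algorithm decides whether an $N$-vertex graph has a clique of size $\kappa$ in time $g(\kappa)N^{o(\kappa)}$, for any computable $g$ [5]. By adding universal vertices, we may assume that $\kappa=h^2$ with $h\ge2$.

Given a graph $G$ on $[N]$, we construct an anchored pattern with $k=10h+5$ and a symmetric submodular function $f$ on $O(h^3N)$ elements. The function is integer-valued and can be evaluated in polynomial time. We show that the optimum cost is at most $0$ if and only if $G$ has a clique of size $h^2$. This implies the theorem.

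**The ground set.** Put $d:=2h+3$, $b:=hN$ and $\Lambda:=4h-3$. Let $\Theta$ be a graph consisting of $d$ internally disjoint paths from $s$ to $t$. Each path has $hb+3$ internal vertices, ordered from $s$. There are $h+1$ *left* paths, $h+1$ *right* paths and one extra path.

Let $W$ be the set of internal vertices. Let $W_{\rm first}$ and $W_{\rm last}$ be the sets of first and last internal vertices of the paths. The ground set is $V:=\{s,t\}\cup W\cup C$, where $C=\{1,\dots,\Lambda\}$ is a set of new elements. Write $\operatorname{cut}(Z)$ for the number of edges of $\Theta$ with exactly one end in $Z$.

For $\alpha\in[N]^h$, put $\alpha_{h+1}:=b+1-\sum_{e\le h}\alpha_e$, which lies in $[b]$. For $\alpha,\beta\in[N]^h$ and $i,j\in[h]$, let $X(\alpha,i,\beta,j)$ consist of:

- the first $1+(i-1)b+\alpha_e$ internal vertices of the $e$th left path, for each $e\in[h+1]$;
- the first $1+(j-1)b+\beta_e$ internal vertices of the $e$th right path, for each $e\in[h+1]$;
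- the first internal vertex of the extra path.

We call $(i,j)$ the *index* of this set. Its size depends only on $i+j$ and is strictly increasing in $i+j$; denote it by $\nu_{i+j}$. If $X(\alpha,i,\beta,j)\subseteq X(\alpha',i',\beta',j')$, then $i\le i'$. If moreover $i=i'$, then $\alpha=\alpha'$, because the left parts have equal size. The same holds on the right.

A subset of $W$ is *legal* if it has the form $X(\alpha,i,\beta,j)$ and the following holds for all $e,e'\in[h]$. The vertices $\alpha_e$ and $\beta_{e'}$ are equal if $(i,e)=(j,e')$, and they are adjacent in $G$ otherwise.

**The function.** For $0\le\rho\le\Lambda$, put $r(\rho):=2+(\rho\bmod(2h-1))$. Each value in $\{2,\dots,2h\}$ is taken twice, once with $\Lambda-2\rho\ge1$ and once with $\Lambda-2\rho\le-1$.

For $X\subseteq W$ and $T\subseteq C$, write $\rho=|T|$ and $\nu=\nu_{r(\rho)}$. Using brackets for indicators, define
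$$g_0(X,T):=(2|W|+2)(\Lambda-2\rho)(|X|-\nu)+\nu^2-|X|^2+[X\text{ is not legal}].$$
If $|X|\ne\nu$, then $g_0$ has the sign of its first term. If $|X|=\nu$, then $g_0$ equals its last term. Consequently, for each $r_0\in\{2,\dots,2h\}$,
$$g_0(X,T)\le0\text{ for both sizes }\rho\text{ with }r(\rho)=r_0\iff X\text{ is legal and }|X|=\nu_{r_0}.\tag{4}$$

Let $\phi(T):=\sum_{a\in T}a-(1+\dots+|T|)$. This function is non-negative and vanishes on the sets $\{1,\dots,\rho\}$. Choose $K\ge4\max|g_0|$ and $M\ge\max|g_0+K\phi|$, and put
$$g_1(X\cup T):=g_0(X,T)+K\phi(T)-M[X\subseteq W_{\rm first}]-M[X\supseteq W-W_{\rm last}].$$
We call the last two terms *rewards*. Each reward is submodular.

To see that $g_0+K\phi$ is submodular, we check its second differences:

- For two elements of $W$, the term $-|X|^2$ contributes $-2$ and the indicator contributes at most $2$.
- For one element of $W$ and one of $C$, the second difference is $-2(2|W|+2)$.
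- For two elements of $C$, it is at most $4\max|g_0|-K\le0$.

Hence $g_1$ is submodular on $U:=W\cup C$.

Next we symmetrize. Choose $L\ge2\max|g_1|$, so that $g_1(Y)-L|Y|$ is non-increasing in $Y$. Then
$$g_2(Z):=[s\in Z]\,\big(g_1(Z\cap U)-L|Z\cap U|\big)$$
is submodular on $V$. Let $\operatorname{star}$ be the cut function of the star with centre $t$ and leaf set $U$. Define
$$F(Z):=g_2(Z)+g_2(V-Z)+L\operatorname{star}(Z),\qquad f(Z):=F(Z)+w\,(\operatorname{cut}(Z)-d),$$
where $w>\max|F|$. The constants $K,M,L,w$ can be chosen as explicit polynomials in $n$.

The function $f$ is symmetric and submodular, and it has two further properties.

(a) If $f(Z)\le0$, then $\operatorname{cut}(Z)\le d$.

(b) Suppose that $s\in Z$ and $t\notin Z$. Then $\operatorname{cut}(Z)\le d$ if and only if $Z$ meets every path in an initial segment. In that case, $f(Z)=g_1(Z\cap U)$.

**The pattern.** The indices are *in*, *out*, and the members of four sets:

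- a set $\mathsf B$ of $d$ bottom markers;
- a set $\mathsf U$ of $d$ top markers;
- a set $\mathsf T=\{\tau_1,\dots,\tau_\Lambda\}$ of tags;
- a set $\mathsf D=\{z,z',x_2,\dots,x_h,y_2,\dots,y_h\}$.

There are $10h+5$ indices in total. The pattern $\mathcal H$ has three types of sets:

1. $\{in\}\cup S$, for all $S\subseteq\mathsf B\cup\mathsf T$;
2. $\{in\}\cup\mathsf B\cup\mathsf D\cup S$, for all $S\subseteq\mathsf U\cup\mathsf T$;
3. $\{in,z\}\cup\mathsf B\cup\{x_2,\dots,x_p\}\cup\{y_2,\dots,y_q\}\cup\{\tau_1,\dots,\tau_\rho\}$, for all $p,q\in[h]$ and $0\le\rho\le\Lambda$ with $r(\rho)=p+q$.

The pattern is anchored by *in* and *out*.

**Claim A.1** *If $G$ has a clique of size $h^2$, then some partition has cost at most $0$.*

***Proof*** Arrange the clique into tuples $\alpha^1,\dots,\alpha^h\in[N]^h$. Each set $X_{pq}:=X(\alpha^p,p,\alpha^q,q)$ is legal.

Put $V_{in}=\{s\}$, $V_{out}=\{t\}$ and $V_{\tau_a}=\{a\}$. Give each bottom marker one vertex of $W_{\rm first}$ and each top marker one vertex of $W_{\rm last}$. Finally, put
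$$V_z=X_{11}-W_{\rm first},\qquad V_{z'}=W-W_{\rm last}-X_{hh},$$
$$V_{x_p}=X_{p1}-X_{p-1,1},\qquad V_{y_q}=X_{1q}-X_{1,q-1}.$$
All parts are non-empty, and (b) applies to every $V_A$ with $A\in\mathcal H$.

Sets of types 1 and 2 receive a reward, so their value is at most $0$. A set of type 3 meets $U$ in $X_{pq}\cup\{1,\dots,\rho\}$. Its value is at most $0$ by (4). □

For the converse, we first show that the cut bound in (a) forces the layout of the parts.

**Claim A.2** *Colour $V$ with black, white and $d+\Lambda$ free colours, using every colour. A* test set *is the union of the black class and any collection of free classes. Suppose that every test set $Z$ has $\operatorname{cut}(Z)\le d$. Then:*

- *one of $s,t$ is black and the other is white;*
- *every path contains a vertex of a free colour;*
- *the elements of $C$ have distinct free colours, none of which occurs on $\Theta$.*

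***Proof*** Since $|C|=\Lambda$, at least $d+2$ colours occur on $\Theta$.

Suppose that $s$ and $t$ have the same colour. Identify vertices of $\Theta$ of equal colour and take a spanning tree. If both black and white occur, delete one edge of the tree path between them. The resulting forest has at least $d$ edges. Properly 2-colouring its components gives a test set that cuts all these edges. This set does not separate $s$ from $t$, so its cut value is even. As $d$ is odd, that value exceeds $d$, a contradiction.

So $s$ and $t$ have different colours, and some test set separates them. Let $\Psi$ be the set of free colours on $\Theta$ other than those of $s$ and $t$. No path contains two colours of $\Psi$. Otherwise, we could place the earlier vertex with $t$ and the later one with $s$. That path would be cut at least three times, and every other path at least once.

Suppose that $s$ or $t$ has a free colour. Then $|\Psi|\ge d-2$. Some test set has $s$ and $t$ on one side and all colours of $\Psi$ on the other. Its cut value is at least $2(d-2)>d$, a contradiction.

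Hence $s$ and $t$ are black and white in some order, and $|\Psi|\ge d$. Each path therefore contains exactly one colour of $\Psi$, and $|\Psi|=d$. The other $\Lambda$ free colours must occur on the $\Lambda$ elements of $C$. □

**Claim A.3** *If some partition has cost at most $0$, then $G$ has a clique of size $h^2$.*

***Proof*** By (a), Claim A.2 applies twice. In the first application, the test sets are the sets of type 1 and the black class is $V_{in}$. In the second, they are the sets of type 2 and the white class is $V_{out}$.

It follows that one of $s,t$ lies in $V_{in}$ and the other in $V_{out}$. Each element of $C$ has its index in both $\mathsf B\cup\mathsf T$ and $\mathsf U\cup\mathsf T$. Thus the tag parts are exactly the singletons of $C$. Every path then contains a vertex of a bottom marker and a vertex of a top marker.

We may assume that $s\in V_{in}$ and $t\in V_{out}$. To see this, let $\pi$ be the involution
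$$in\leftrightarrow out,\quad\mathsf B\leftrightarrow\mathsf U,\quad z\leftrightarrow z',\quad x_p\leftrightarrow x_{h+2-p},\quad y_q\leftrightarrow y_{h+2-q},\quad\tau_a\leftrightarrow\tau_{\Lambda+1-a}.$$
Complementation followed by $\pi$ exchanges types 1 and 2. On type 3, it sends $(p,q,\rho)$ to $(h+1-p,\,h+1-q,\,\Lambda-\rho)$. This is again of type 3, because $r(\Lambda-\rho)=2h+2-r(\rho)$. Since $f$ is symmetric, relabelling the parts by $\pi$ preserves the cost.

By (a) and (b), every $V_A$ with $A\in\mathcal H$ now meets the paths in initial segments and satisfies $g_1(V_A\cap U)\le0$. For a set $A$ of type 3, the intersection $X_{pq}:=V_A\cap W$ does not depend on $\rho$, and $|V_A\cap C|=\rho$.

We check that $X_{pq}$ receives no reward. A vertex of $V_z$ comes after a bottom marker vertex on its path, as the set $\{in\}\cup\mathsf B$ shows. Hence $X_{pq}\not\subseteq W_{\rm first}$. A vertex of $V_{z'}$ comes before a top marker vertex on its path, as the set $\{in\}\cup\mathsf B\cup\mathsf D$ shows. Hence $X_{pq}\not\supseteq W-W_{\rm last}$.

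Since $\phi\ge0$, statement (4) shows that $X_{pq}$ is legal and that its index $(i,j)$ satisfies $i+j=p+q$. In particular, $X_{11}$ has index $(1,1)$.

We have $X_{h1}\cap X_{1h}=X_{11}$. So one of these two sets has left index $1$, and one has right index $1$. Their indices are therefore $(h,1)$ and $(1,h)$ in some order. The pattern is unchanged by exchanging the $x$ and $y$ labels, so we may assume that $X_{h1}$ has index $(h,1)$.

The inclusions $X_{p1}\subseteq X_{h1}$ and $X_{1q}\subseteq X_{1h}$ give these sets the indices $(p,1)$ and $(1,q)$. Let $\alpha^p$ be the left tuple of $X_{p1}$, and let $\beta^q$ be the right tuple of $X_{1q}$. The set $X_{pq}$ contains both $X_{p1}$ and $X_{1q}$, and its index sums to $p+q$. Therefore
$$X_{pq}=X(\alpha^p,p,\beta^q,q).$$
Legality of these sets gives $\alpha^p=\beta^p$ for every $p$. It also shows that the $h^2$ vertices $\alpha^p_e$, for $p,e\in[h]$, are pairwise adjacent. □

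Claims A.1 and A.3 complete the proof of Theorem 1.3.
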